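# Collision bounds are enough: Tight measured smooth leftover hashing for almost universal families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regula and Tomamichel bounded the trace-distance error of quantum privacy amplification by the measured smooth collision entropy, assuming that distinct inputs collide with probability exactly $1/|\mathcal Z|$. We show that an upper bound on the collision probability suffices. If it is at most $(1+\mu)/|\mathcal Z|$, with $0\le\mu<1$ and $|\mathcal Z|\ge2$, then the error against finite-dimensional quantum side information is at most

$$\varepsilon+\tfrac12\sqrt\mu+\tfrac12\sqrt{(|\mathcal Z|-1-\mu)\,2^{-H_2^{\varepsilon,\mathbb M}(X|E)}} .$$

At $\mu=0$, the original bound therefore holds unchanged for every 2-universal family. The earlier extension by Tan, Regula and Tomamichel lost a factor of two under the square root and multiplied $\mu$ by the size of the input alphabet. Both losses are removed, so the lemma applies to families with short seeds. None of the three coefficients can be lowered uniformly in $|\mathcal Z|$. The proof rests on an inequality showing that optimally smoothed operators, although not positive, have controlled negative overlaps. It also extends the measured smooth decoupling theorem from unitary 2-designs to ensembles satisfying a one-sided second-moment condition.

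## I. Introduction

Privacy amplification turns a partially secret string $X$ into a key $Z=f(X)$ that is nearly uniform and independent of an adversary's system $E$. Its basic guarantee is the leftover hash lemma [ILL89, BBCM95]. Classically, the lemma asks only that distinct inputs rarely collide under the random function $f$. Families with collision probability at most $1/|\mathcal Z|$ are called 2-universal [CW79]. Allowing slightly more collisions gives almost universal families, whose seeds can be much shorter [Sti94]. Both classes remain secure against quantum adversaries [RK05, Ren05, TSSR11].

Regula and Tomamichel [RT26] recently sharpened the quantum lemma by smoothing over Hermitian operators. Their Theorem 14 bounds the expected trace distance $\Delta$ from an ideal key by

$$
\Delta\le\varepsilon+\frac12\sqrt{(|\mathcal Z|-1)\,2^{-H_2^{\varepsilon,\mathbb M}(X|E)_\rho}} .\tag{1}
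$$

This implies the optimal second-order rate and the Rényi bound of Dupuis [Dup23]. Regula and Cheng [RC26] then showed that the optimised bound is tight up to a constant factor for strongly 4-universal hashing, so there is little room to improve its value.

The hypothesis of (1), however, is stronger than the classical one. The family must be *2\*-universal*, meaning that every collision probability equals $1/|\mathcal Z|$. This is the one respect, noted in [RT26], in which (1) fails to subsume the older smooth entropy bounds. The difficulty is that non-positive operators can have negative overlaps, so removing collisions can increase the second moment that the proof estimates.

The closest earlier result is due to Tan, Regula and Tomamichel [TRT26, Eq. (12)]. For collision probabilities at most $(1+\mu)/|\mathcal Z|$, they obtain

$$
\Delta\le\varepsilon^2+\frac12\sqrt{2\big[|\mathcal Z|-1+\mu(|\mathcal X|-1)\big]\,\kappa(\varepsilon)\,2^{-H_{\min}^{\varepsilon,P}(X|E)_\rho}} .\tag{2}
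$$

Here the min-entropy is smoothed in purified distance, and $\kappa(\varepsilon)\in[1,4/3]$ comes from converting between entropies. Relaxing the hypothesis thus costs a factor $2$ and a term $\mu(|\mathcal X|-1)$. The latter makes (2) vacuous for an $n$-bit source as soon as its entropy falls a few bits below $n-\log(1/\mu)$. Sources of low entropy are exactly where almost universal hashing saves the most seed. We show that neither loss is necessary.

### 1. Summary of results

Our main result, Theorem 7, holds for finite-dimensional side information, $|\mathcal Z|\ge2$, and any family with collision probabilities at most $(1+\mu)/|\mathcal Z|$, where $0\le\mu<1$. It states that

$$
\Delta\le\varepsilon+\frac{\sqrt\mu}{2}+\frac12\sqrt{(|\mathcal Z|-1-\mu)\,2^{-H_2^{\varepsilon,\mathbb M}(X|E)_\rho}} .\tag{3}
$$

This contains (1) as a special case and has no factor depending on $|\mathcal X|$. For the same families we obtain the measured Rényi bound of [RT26] and a version of (2) without its two losses, in each case with the additive term $\sqrt\mu/2$ (Corollary 8). A seed of $2\ell+O(\log(n/\eta))$ bits then suffices to extract $\ell\le H_2^{\varepsilon,\mathbb M}-2\log(1/\eta)$ bits from an $n$-bit source with error $\varepsilon+\eta$ (Corollary 9).

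The proof has three ingredients:

1. The negative overlaps of *optimally* smoothed operators are bounded by a quadratic expression weighted by the discarded part of the state (Theorem 1).
2. The marginal of the discarded part can be added to the reference operator at no cost in error (Lemma 6).
3. The smoothing and the enlarged reference can be chosen consistently (Lemma 3). The gain from the second step then pays for the negative overlaps in the first.

The argument applies to random quantum channels as well. Theorem 10 extends the smoothed decoupling bound of [RT26, Theorem 17] to almost universal ensembles of unitaries, which can be far smaller than 2-designs. Finally, Proposition 11 shows that the three coefficients in (3) are the best possible constants independent of $|\mathcal Z|$.

## II. Preliminaries

### 1. Divergences and conditional entropies

Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are binary. We write $Y_E=\operatorname{Tr}_AY_{AE}$ and suppress identity factors and identity maps. The positive and negative parts of a Hermitian operator $Y$ are $Y_\pm\ge0$.

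The measured smooth collision divergence $D_2^{\varepsilon,\mathbb M}(\rho\|\sigma)=\log Q_2^\varepsilon(\rho\|\sigma)$ is the supremum, over measurements, of the classical smooth collision divergence of the outcomes. We use it only through the formula of [RT26, Theorem 2]: for a state $\rho$, an operator $\sigma\ge0$ and $\varepsilon\in[0,1)$,

$$
Q_2^\varepsilon(\rho\|\sigma)=\sup_{0\le W\le\mathbb 1}\frac{(\operatorname{Tr}W\rho-\varepsilon)_+^2}{\operatorname{Tr}W^2\sigma},\tag{4}
$$

where $0/0=0$ and $a/0=\infty$ for $a>0$.

As a function of $\sigma$, this quantity is non-increasing and homogeneous of degree $-1$. Cauchy–Schwarz gives $Q_2^0(\rho\|\rho)=1$. By the arithmetic–geometric mean inequality, for $m>0$ and $0\le W\le\mathbb 1$,

$$
\operatorname{Tr}W\rho-\frac1m\operatorname{Tr}W^2\sigma\le\varepsilon+\frac m4Q_2^\varepsilon(\rho\|\sigma).\tag{5}
$$

When $\varepsilon=0$, the ratio in (4) is invariant under scaling of $W$, so (5) holds for all $W\ge0$.

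The conditional entropies are

$$
H_2^{\varepsilon,\mathbb M}(A|E)_\rho=-\log\inf_{\sigma_E}Q_2^\varepsilon(\rho_{AE}\|\mathbb 1\otimes\sigma_E),\qquad
H_\alpha^{\mathbb M}(A|E)_\rho=-\inf_{\sigma_E}D_\alpha^{\mathbb M}(\rho_{AE}\|\mathbb 1\otimes\sigma_E).
$$

The infima run over states, and $D_\alpha^{\mathbb M}$ is the classical Rényi divergence maximised over measurements. We also use the half-quadratic testing quantity of [RC26], in the normalisation

$$
\Pi_m(\rho_{AE})=\max\Big\{\operatorname{Tr}W\rho\ :\ 0\le W\le\mathbb 1,\ \operatorname{Tr}_AW^2\le\tfrac m4\mathbb 1_E\Big\}.\tag{6}
$$

For $\omega\ge0$, let $\mathcal J_\omega(Y)=\frac12(\omega Y+Y\omega)$. Suppose that $\omega>0$ acts on $E$ and has eigenvalues $\omega_i$. The Bures inner product of Hermitian operators on $AE$ is

$$
\langle Y,Y'\rangle_\omega=\operatorname{Tr}Y\mathcal J_\omega^{-1}(Y')=\sum_{i,j}\frac{2}{\omega_i+\omega_j}\operatorname{Tr}Y_{ij}^\dagger Y'_{ij},\tag{7}
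$$

where $Y_{ij}=\langle i|Y|j\rangle$ are the blocks of $Y$ in an eigenbasis of $\omega$. Linear maps acting on $A$ commute with $\mathcal J_\omega$. For Hermitian $Y,T$ and $c>0$, expanding $\|Y-\frac2c\mathcal J_\omega(T)\|_\omega^2\ge0$ gives

$$
\operatorname{Tr}YT\le\frac c4\|Y\|_\omega^2+\frac1c\operatorname{Tr}\omega T^2.\tag{8}
$$

### 2. Hash families and random channels

Let $\Lambda$ be a random channel from $A$ to $B$, chosen independently of the source. Its error on a state $\rho_{AE}$ is

$$
\Delta(\rho)=\mathbb E_\Lambda\,\frac12\Big\|\Lambda(\rho_{AE})-\frac{\mathbb 1_B}{|B|}\otimes\rho_E\Big\|_1 .
$$

In privacy amplification, the state $\rho_{XE}$ is classical–quantum (CQ) and the channel is

$$\Lambda_f(Y)=\sum_x\langle x|Y|x\rangle\,|f(x)\rangle\langle f(x)|$$

for a random function $f:\mathcal X\to\mathcal Z$. We always assume $|\mathcal Z|\ge2$. The family is **$\mu$-almost universal** if

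$$
\Pr_f[f(x)=f(x')]\le\frac{1+\mu}{|\mathcal Z|}\qquad\text{for all }x\ne x'.
$$

The case $\mu=0$ is ordinary 2-universality.

## III. Overlaps of smoothed operators

### 1. Motivation: what smoothing leaves of positivity

The proof of (1) goes through a bound that holds for every Hermitian CQ operator $R$ [RT26, Lemma 12]. That bound is false for 2-universal families. Take $E$ trivial, let $f$ be the identity on $\{0,1\}$, and put $R=\operatorname{diag}(1,-1)$. The hashing error of $R$ is $1$, whereas $\frac12\sqrt{|\mathcal Z|-1}\,\|R\|_2=1/\sqrt2$. An argument that treats all Hermitian operators alike must therefore lose the factor seen in (2).

Optimal smoothing produces operators with more structure. They arise from a decomposition of the form

$$
\rho=R+S,\qquad \rho\ge0,\quad S\ge0,\qquad R=\mathcal J_\sigma(W),\quad W=W^\dagger,\quad WS=S.\tag{9}
$$

We call (9) a **saturated decomposition** relative to $\sigma\ge0$. The last condition says that weight is discarded only where the test $W$ equals one. The classical example is $R=\min\{\rho,\sigma\}$, with $W=\min\{\rho/\sigma,1\}$.

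### 2. The overlap inequality

**Theorem 1.** *Let $\rho_{AE}=R+S$ be a saturated decomposition relative to $\mathbb 1_A\otimes\sigma_E$, with test $W$. For every completely positive map $\mathcal N$ on $A$,*

$$
\operatorname{Tr}R\,\mathcal N(W)\ \ge\ -\frac14\Big(\operatorname{Tr}S\,\mathcal N(W^2)+\operatorname{Tr}W^2\,\mathcal N(S)\Big).\tag{10}
$$

For $W\ge0$, positivity of $\rho$ immediately gives the lower bound $-\operatorname{Tr}S\,\mathcal N(W)$. The point of (10) is that it is quadratic in $W$, so it can be absorbed by a change of reference. We first treat two decompositions on a common space.

**Lemma 2.** *Let $\rho=R+S$ and $\rho'=R'+S'$ be saturated decompositions relative to the same $\sigma$, with tests $W$ and $W'$. Then*

$$
\operatorname{Tr}RW'\ge-\tfrac14\big(\operatorname{Tr}SW'^2+\operatorname{Tr}S'W^2\big).
$$

**Proof.** Write $Y\circ Y'=\frac12(YY'+Y'Y)$. Set

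$$D=W-W',\qquad H=W-D_+=W'-D_- .$$

The operator $H$ is the non-commutative minimum of the two tests (see [Che23]). Since $D_+D_-=0$, we have $W\circ D_-=H\circ D_-$ and $W'\circ D_+=H\circ D_+$. Hence

$$
W\circ W'=(H+D_+)\circ(H+D_-)=H^2+W\circ D_-+W'\circ D_+ .
$$

Take the trace against $\sigma$, using $\operatorname{Tr}\sigma(W\circ Y)=\operatorname{Tr}RY$ and its primed version. This gives

$$
\begin{aligned}
\operatorname{Tr}RW'&=\operatorname{Tr}\sigma H^2+\operatorname{Tr}(\rho-S)D_-+\operatorname{Tr}(\rho'-S')D_+\\
&\ge-\operatorname{Tr}SD_--\operatorname{Tr}S'D_+ .
\end{aligned}
$$

Every real $t$ satisfies $\max\{-t,0\}\le(1-t)^2/4$, so $D_-\le(\mathbb 1-D)^2/4$. Saturation gives $(\mathbb 1-D)S^{1/2}=W'S^{1/2}$. Therefore

$$
\operatorname{Tr}SD_-\le\tfrac14\big\|(\mathbb 1-D)S^{1/2}\big\|_2^2=\tfrac14\operatorname{Tr}SW'^2 .
$$

Exchanging the two decompositions gives $\operatorname{Tr}S'D_+\le\frac14\operatorname{Tr}S'W^2$. ∎

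**Proof of Theorem 1.** Both sides of (10) are linear in $\mathcal N$. By the Kraus representation and rescaling, it suffices to take $\mathcal N(Y)=LYL^\dagger$ with $\|L\|_\infty\le1$. Define two isometries from $A$ to $A\oplus A$ by

$$
V_0=\begin{pmatrix}\mathbb 1\\0\end{pmatrix},\qquad V_1=\begin{pmatrix}L\\ \sqrt{\mathbb 1-L^\dagger L}\end{pmatrix},
$$

so that $V_0^\dagger V_1=L$. They act trivially on $E$. Conjugating $\rho,R,S,W$ by either isometry thus produces a saturated decomposition relative to $\mathbb 1_{A\oplus A}\otimes\sigma_E$. Applied to these two decompositions, Lemma 2 reads

$$
\operatorname{Tr}R\,LWL^\dagger\ge-\tfrac14\big(\operatorname{Tr}S\,LW^2L^\dagger+\operatorname{Tr}W^2LSL^\dagger\big).
$$

This is (10). ∎

### 3. A self-consistent reference

We will need a saturated decomposition whose reference contains the marginal of its own discarded part.

**Lemma 3.** *Let $\rho_{AE}$ be a state, $\tau_E>0$ and $m>0$. There exist $S_{AE}\ge0$ and $0\le W_{AE}\le\mathbb 1$ such that*

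$$
\rho-S=\frac2m\mathcal J_\omega(W),\qquad WS=S,\qquad \omega=\tau+S_E .\tag{11}
$$

**Proof.** First fix any $\omega_E>0$. The function

$$
S\longmapsto\operatorname{Tr}S+\frac m4\|\rho-S\|_\omega^2
$$

is strictly convex and coercive, so it has a unique minimiser $S(\omega)$ on the positive semidefinite cone. Its gradient there is $\mathbb 1-W$, where $W=\frac m2\mathcal J_\omega^{-1}(\rho-S)$. The optimality conditions are $\mathbb 1-W\ge0$ and $\operatorname{Tr}S(\mathbb 1-W)=0$. Together they imply $WS=S$.

Let $P$ project onto the negative spectral subspace of $W$. The range of $S$ lies in the eigenspace of $W$ with eigenvalue one, so $PS=0$. It follows that

$$
0\le\operatorname{Tr}P\rho=\frac2m\operatorname{Tr}P\mathcal J_\omega(W)=-\frac2m\operatorname{Tr}\omega W_- .
$$

As $\omega>0$, this forces $W\ge0$. In particular, $\operatorname{Tr}S=1-\frac2m\operatorname{Tr}\omega W\le1$.

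All the minimisers thus lie in one compact set. They are unique and the objective is jointly continuous, so $S(\omega)$ is continuous on $\omega>0$. Consequently $\xi\mapsto\operatorname{Tr}_AS(\tau+\xi)$ is a continuous map of the compact convex set $\{\xi_E\ge0:\operatorname{Tr}\xi\le1\}$ into itself. Brouwer's theorem provides a fixed point, which satisfies (11). ∎

## IV. Achievability under collision bounds

### 1. A general smoothed bound

One condition covers both hashing and decoupling. Let $\mathcal T(Y)=(\operatorname{Tr}Y)\mathbb 1_A$.

**Definition 4.** Let $m>0$ and $\mu\ge0$. A random channel $\Lambda$ from $A$ to $B$ is **$(m,\mu)$-bounded** if there is a map $\mathcal N$ on $A$ such that both $\mathcal N$ and $4\mathcal T-\mathcal N$ are completely positive, and every operator $Y$ on $A$ satisfies

$$
|B|\,\mathbb E\|\Lambda(Y)\|_2^2+\operatorname{Re}\operatorname{Tr}Y^\dagger\mathcal N(Y)\le m\|Y\|_2^2+(1+\mu)|\operatorname{Tr}Y|^2 .\tag{12}
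$$

With $\mathcal N=0$, this is a spectral condition of the kind used in [BFSS14, Dup23]. For hashing, $\mathcal N$ will record how far each collision probability falls below its upper bound.

**Theorem 5.** *Let $\Lambda$ be $(m,\mu)$-bounded. For all states $\rho_{AE}$ and $\sigma_E$ and all $\varepsilon\in[0,1)$,*

$$
\Delta(\rho)\le\varepsilon+\frac12\sqrt{m\,Q_2^\varepsilon(\rho_{AE}\|\mathbb 1\otimes\sigma_E)+\mu\,Q_2^0(\rho_E\|\sigma_E)},\tag{13}
$$

*where the second summand under the root is omitted if $\mu=0$. Moreover,*

$$
\Delta(\rho)\le\frac{\sqrt\mu}2+\Pi_m(\rho)\le\varepsilon+\frac{\sqrt\mu}2+\frac12\sqrt{m\,2^{-H_2^{\varepsilon,\mathbb M}(A|E)_\rho}} .\tag{14}
$$

The proof uses the following refinement of the Bures norm estimate in [RT26]. The reference is $\tau+S_E$, but only the trace of $\tau$ is charged for it.

**Lemma 6.** *Let $\Lambda$ be any random channel, $\rho_{AE}$ a state, $S_{AE}\ge0$ and $\tau_E>0$. With $R=\rho-S$ and $\omega=\tau+S_E$,*

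$$
\Delta(\rho)\le\operatorname{Tr}S+\frac14\operatorname{Tr}\tau+\frac14\Big(|B|\,\mathbb E\|\Lambda(R)\|_\omega^2-\|R_E\|_\omega^2\Big).\tag{15}
$$

**Proof.** Fix $\Lambda$ and put $d=|B|$. Let $T$ project onto the positive spectral subspace of the traceless operator $\Lambda(\rho)-\mathbb 1\otimes\rho_E/d$. Define

$$
\bar T=\frac1d\operatorname{Tr}_BT,\qquad T_0=T-\mathbb 1\otimes\bar T,\qquad Y=\Lambda(R)-\frac1d\mathbb 1\otimes R_E .
$$

Since $\operatorname{Tr}_BT_0=0$, the trace distance for this channel equals

$$
\operatorname{Tr}T_0\Lambda(\rho)=\operatorname{Tr}T_0\Lambda(S)+\operatorname{Tr}T_0Y .
$$

As $\Lambda(S)\ge0$ has marginal $S_E$, the first term obeys

$$
\operatorname{Tr}T_0\Lambda(S)\le\operatorname{Tr}S-\operatorname{Tr}\bar TS_E .
$$

For the second term, observe that $\frac1d\operatorname{Tr}_BT_0^2=\bar T-\bar T^2$. This operator is bounded above both by $\mathbb 1/4$ and by $\bar T$. Inequality (8) with $c=d$ therefore gives

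$$
\operatorname{Tr}T_0Y\le\frac d4\|Y\|_\omega^2+\operatorname{Tr}(\tau+S_E)(\bar T-\bar T^2)\le\frac d4\|Y\|_\omega^2+\frac14\operatorname{Tr}\tau+\operatorname{Tr}\bar TS_E .
$$

The terms containing $\bar T$ cancel. Expanding the norm gives $d\|Y\|_\omega^2=d\|\Lambda(R)\|_\omega^2-\|R_E\|_\omega^2$, and averaging over $\Lambda$ proves (15). ∎

**Proof of Theorem 5.** Fix $\tau_E>0$, take $S,W,\omega$ from Lemma 3, and let $R=\rho-S$. Apply (12) to each block $R_{ij}$ and sum with the weights in (7). This yields

$$
|B|\,\mathbb E\|\Lambda(R)\|_\omega^2-\|R_E\|_\omega^2\le m\|R\|_\omega^2-\langle R,\mathcal N(R)\rangle_\omega+\mu\|R_E\|_\omega^2 .\tag{16}
$$

We consider the three terms on the right in turn.

First, (11) gives $\|R\|_\omega^2=\frac4{m^2}\operatorname{Tr}\omega W^2$ and

$$\operatorname{Tr}S=\operatorname{Tr}WS=\operatorname{Tr}W\rho-\frac2m\operatorname{Tr}\omega W^2 .$$

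Hence

$$
\operatorname{Tr}S+\frac m4\|R\|_\omega^2=\operatorname{Tr}W\rho-\frac1m\operatorname{Tr}\tau W^2-\frac1m\operatorname{Tr}S_EW^2 .\tag{17}
$$

Second, the decomposition $\rho=R+S$ is saturated relative to $\frac2m\mathbb 1\otimes\omega$. Since $4\mathcal T-\mathcal N$ is completely positive, each of the two traces on the right of (10) is at most $4\operatorname{Tr}S_EW^2$. Theorem 1 thus implies

$$
-\frac14\langle R,\mathcal N(R)\rangle_\omega=-\frac1{2m}\operatorname{Tr}R\,\mathcal N(W)\le\frac1m\operatorname{Tr}S_EW^2 .\tag{18}
$$

This is cancelled by the last term of (17).

Third, $R_E=\mathcal J_\omega(G)$ with $G=\frac2m\operatorname{Tr}_AW\ge0$. Using $R_E\le\rho_E$ and $\omega\ge\tau$, we find

$$
\|R_E\|_\omega^2=2\operatorname{Tr}GR_E-\operatorname{Tr}\omega G^2\le2\operatorname{Tr}G\rho_E-\operatorname{Tr}\tau G^2\le Q_2^0(\rho_E\|\tau).\tag{19}
$$

The last step is (5) with $\varepsilon=0$, test $2G$ and parameter $4$.

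Combining (15)–(19), we obtain for every $\tau>0$

$$
\Delta(\rho)\le\max_{0\le W\le\mathbb 1}\Big[\operatorname{Tr}W\rho-\frac1m\operatorname{Tr}\tau W^2\Big]+\frac14\operatorname{Tr}\tau+\frac\mu4Q_2^0(\rho_E\|\tau).\tag{20}
$$

To prove (13), choose $\tau=\lambda\sigma+\eta\mathbb 1$ with $\lambda,\eta>0$. Apply (5), use monotonicity in the reference, and let $\eta\to0$. The result is

$$
\Delta(\rho)\le\varepsilon+\frac\lambda4+\frac{m\,Q_2^\varepsilon(\rho_{AE}\|\mathbb 1\otimes\sigma)+\mu\,Q_2^0(\rho_E\|\sigma)}{4\lambda}.
$$

Optimising over $\lambda$ gives (13).

To prove (14), choose $\tau=\tau'+\sqrt\mu\,\rho_E$ with $\tau'>0$. Then $\mu Q_2^0(\rho_E\|\tau)\le\sqrt\mu$, so (20) gives

$$
\Delta(\rho)-\frac{\sqrt\mu}2\le\inf_{\tau'>0}\ \max_{0\le W\le\mathbb 1}\Big[\operatorname{Tr}W\rho+\operatorname{Tr}\tau'\Big(\frac{\mathbb 1_E}4-\frac1m\operatorname{Tr}_AW^2\Big)\Big].
$$

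The bracket is continuous, concave in $W$ and affine in $\tau'$. Both domains are convex and that of $W$ is compact, so Sion's minimax theorem [Sio58] exchanges the optimisations. The infimum over $\tau'$ equals $\operatorname{Tr}W\rho$ if $\operatorname{Tr}_AW^2\le\frac m4\mathbb 1$, and $-\infty$ otherwise. The right-hand side is therefore $\Pi_m(\rho)$.

Finally, any $W$ feasible in (6) satisfies $\operatorname{Tr}W^2(\mathbb 1\otimes\sigma)\le m/4$ for every state $\sigma_E$. Formula (4) then gives the second inequality in (14). ∎

### 2. Leftover hashing with almost universal families

**Theorem 7 (Main result).** *Let $0\le\mu<1$, and let $f:\mathcal X\to\mathcal Z$ be drawn from a $\mu$-almost universal family. For every CQ state $\rho_{XE}$, the bounds (13) and (14) hold with $m=|\mathcal Z|-1-\mu$. In particular, for all $\varepsilon\in[0,1)$,*

$$
\begin{aligned}
\Delta(\rho)&\le\varepsilon+\frac{\sqrt\mu}2+\frac12\sqrt{(|\mathcal Z|-1-\mu)\,2^{-H_2^{\varepsilon,\mathbb M}(X|E)_\rho}},\\
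\Delta(\rho)&\le\varepsilon+\frac12\sqrt{\mu+(|\mathcal Z|-1-\mu)\,Q_2^\varepsilon(\rho_{XE}\|\mathbb 1\otimes\rho_E)} .
\end{aligned}
$$

*For every 2-universal family and every state $\sigma_E$,*

$$
\Delta(\rho)\le\varepsilon+\frac12\sqrt{(|\mathcal Z|-1)\,Q_2^\varepsilon(\rho_{XE}\|\mathbb 1\otimes\sigma_E)} .
$$

**Proof.** Let $c_{xx'}=\Pr_f[f(x)=f(x')]$. For $x\ne x'$, set

$$n_{xx'}=1+\mu-|\mathcal Z|\,c_{xx'}\in[0,2],$$

and define

$$
\mathcal N(Y)=\sum_{x\ne x'}n_{xx'}\,|x\rangle\langle x'|\,Y\,|x'\rangle\langle x| .
$$

The map $\mathcal T$ is given by the same sum over all pairs, with every coefficient equal to one. Hence $\mathcal N$ and $4\mathcal T-\mathcal N$ are completely positive. With $y_x=\langle x|Y|x\rangle$, the left-hand side of (12) equals

$$
|\mathcal Z|\sum_x|y_x|^2+(1+\mu)\sum_{x\ne x'}\bar y_xy_{x'}=(|\mathcal Z|-1-\mu)\sum_x|y_x|^2+(1+\mu)|\operatorname{Tr}Y|^2 .
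$$

Since $\sum_x|y_x|^2\le\|Y\|_2^2$, the random channel $\Lambda_f$ is $(|\mathcal Z|-1-\mu,\mu)$-bounded, and Theorem 5 applies. The three displayed bounds are (14), then (13) with $\sigma_E=\rho_E$, and then (13) with $\mu=0$. ∎

### 3. Rényi entropies and short seeds

Entropy estimates developed for 2\*-universal hashing can now be used with almost universal families.

**Corollary 8.** *Under the assumptions of Theorem 7, put $m=|\mathcal Z|-1-\mu$. For all $\alpha\in(1,2]$ and $\varepsilon\in[0,1)$,*

$$
\Delta(\rho)\le\frac{\sqrt\mu}2+\Big(\frac m4\,2^{-H_\alpha^{\mathbb M}(X|E)_\rho}\Big)^{\frac{\alpha-1}\alpha},\tag{21}
$$

$$
\Delta(\rho)\le\varepsilon^2+\frac{\sqrt\mu}2+\frac12\sqrt{m\,\kappa(\varepsilon)\,2^{-H_{\min}^{\varepsilon,P}(X|E)_\rho}} .\tag{22}
$$

*Here $\kappa(\varepsilon)=(1-\varepsilon^2)(1+3\varepsilon^2)$ for $\varepsilon\le1/\sqrt3$, and $\kappa(\varepsilon)=4/3$ otherwise.*

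**Proof.** For (21) we use the Hölder argument of [RT26, Lemma 11]. Let $W$ be feasible in (6), with eigenvalues $w_i\in[0,1]$, and let $\sigma_E$ be a state. Measuring $\rho$ and $\mathbb 1\otimes\sigma$ in an eigenbasis of $W$ gives weights $p_i$ and $q_i$. With $\beta=\alpha/(\alpha-1)\ge2$, and whenever the divergence below is finite,

$$
\operatorname{Tr}W\rho\le\Big(\sum_ip_i^\alpha q_i^{1-\alpha}\Big)^{1/\alpha}\Big(\sum_iw_i^\beta q_i\Big)^{1/\beta}\le\Big(\frac m4\,2^{D_\alpha^{\mathbb M}(\rho\|\mathbb 1\otimes\sigma)}\Big)^{1/\beta}.
$$

The second step uses $w_i^\beta\le w_i^2$. Optimise over $\sigma$ and $W$, and apply (14).

For (22), insert into Theorem 7 the inequality $H_2^{\varepsilon^2,\mathbb M}\ge H_{\min}^{\varepsilon,P}-\log\kappa(\varepsilon)$ of [TRT26, Eq. (11)]. ∎

At $\mu=0$, the square-root term in (22) is smaller than that in (2) by a factor $\sqrt2$. For general $\mu$, the inequality $\sqrt a+\sqrt b\le\sqrt{2(a+b)}$ shows that (22) implies (2) whenever $H_{\min}^{\varepsilon,P}\le\log|\mathcal X|$. The contribution of $\mu$ to (2) grows exponentially with the entropy deficiency, whereas its contribution to (22) is at most $\sqrt\mu/2$.

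The next statement uses the standard combination of polynomial evaluation and multiplication in a finite field (see [TSSR11]).

**Corollary 9.** *Let $n,\ell\ge1$ be integers and let $\eta\in(0,1)$. There is an explicit family of maps $\{0,1\}^n\to\{0,1\}^\ell$, with a seed of $2\ell+2\lceil\log(n/\eta^2)\rceil$ bits, such that $\Delta(\rho)\le\varepsilon+\eta$ for every CQ state and every $\varepsilon\in[0,1)$ satisfying*

$$
\ell\le H_2^{\varepsilon,\mathbb M}(X|E)_\rho-2\log\frac1\eta .
$$

**Proof.** Let $b=\ell+\lceil\log(n/\eta^2)\rceil$ and $r=\lceil n/b\rceil$. Pad the input with zeros and regard it as $(x_0,\dots,x_{r-1})\in\mathbb F_{2^b}^r$. For independent uniform $a,c\in\mathbb F_{2^b}$, output the first $\ell$ bits of $c\sum_ix_ia^i$.

The polynomials of two distinct inputs agree at $a$ with probability at most $(r-1)2^{-b}\le\eta^22^{-\ell}$. If they disagree, the outputs collide with probability $2^{-\ell}$. The family is thus $\eta^2$-almost universal, and Theorem 7 gives $\Delta\le\varepsilon+\eta/2+\eta/2$. ∎

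This is within two bits of the key length guaranteed by (1). For the unsmoothed min-entropy, a comparable guarantee for two-stage hashing is known (see [CWu26, Lemma 4.1]). The new content is its validity for the measured smooth collision entropy.

By comparison, a 2\*-universal family needs at least $n-\ell$ seed bits. Indeed, its matrix $(|\mathcal Z|c_{xx'}-1)_{x,x'}$ has rank $2^n$ and is an average of matrices of rank less than $2^\ell$, one for each function.

### 4. Extension to decoupling

Let $A=A_1A_2$ with $|A_1|\ge2$, and consider $\Lambda_V(Y)=\operatorname{Tr}_{A_2}VYV^\dagger$ for a random unitary $V$. We call the ensemble **$\mu$-almost universal** if

$$
\mathbb E\,\big\|\operatorname{Tr}_{A_1}VYV^\dagger\big\|_2^2\le\frac{1+\mu}{|A_1|}\|Y\|_2^2\qquad\text{for all traceless }Y .\tag{23}
$$

The partial trace in (23) is over the system that is kept by $\Lambda_V$. For a 2-design, the standard Haar average shows that the left-hand side equals $\frac{|A_1|(|A_2|^2-1)}{|A|^2-1}\|Y\|_2^2$. Every 2-design therefore satisfies (23) with $\mu=0$.

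For Clifford ensembles on qubits, expanding $Y$ in Pauli operators turns (23) into a collision bound: every non-identity Pauli operator $P$ must satisfy

$$
\Pr_V\big[VPV^\dagger\text{ acts trivially on }A_1\big]\le\frac{1+\mu}{|A_1|^2}.\tag{24}
$$

**Theorem 10.** *Suppose that (23) holds with $0\le\mu<1$. For every state $\rho_{AE}$, the bounds (13) and (14) hold with $m=(|A_1|^2-1-\mu)/|A|$. In particular, for all $\varepsilon\in[0,1)$,*

$$
\mathbb E\,\frac12\Big\|\operatorname{Tr}_{A_2}V\rho_{AE}V^\dagger-\frac{\mathbb 1_{A_1}}{|A_1|}\otimes\rho_E\Big\|_1\le\varepsilon+\frac{\sqrt\mu}2+\frac12\sqrt{\frac{|A_1|}{|A_2|}\,2^{-H_2^{\varepsilon,\mathbb M}(A|E)_\rho}} .
$$

**Proof.** Let $\{P\}$ be the Weyl basis of $A_2$, an orthogonal basis of unitaries containing the identity, and write $P_V=V^\dagger(\mathbb 1\otimes P)V$. Averaging over Weyl conjugations depolarises $A_2$ completely, so

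$$
|A_1|\,\mathbb E\,\Lambda_V^\dagger\Lambda_V=\frac{|A_1|}{|A_2|}\mathrm{id}+\mathcal K_0,\qquad 
\mathcal K_0(Y)=\frac{|A_1|}{|A_2|}\,\mathbb E\sum_{P\ne\mathbb 1}P_VYP_V^\dagger .
$$

Put $\mathcal T_0=\mathcal T-\mathrm{id}/|A|$. Any orthonormal basis of the traceless operators is a Kraus family for $\mathcal T_0$.

The Choi operator of a map with Kraus operators $L_i$ is represented by the quadratic form $Y\mapsto\sum_i|\operatorname{Tr}L_i^\dagger Y|^2$. For both $\mathcal K_0$ and $\mathcal T_0$, this form depends only on the traceless part of $Y$. On traceless $Y$, the two forms are

$$
|A_1|\,\mathbb E\|\operatorname{Tr}_{A_1}VYV^\dagger\|_2^2\qquad\text{and}\qquad\|Y\|_2^2 ,
$$

respectively. By (23) and Choi's theorem, $\mathcal N=(1+\mu)\mathcal T_0-\mathcal K_0$ is completely positive. So is

$$
4\mathcal T-\mathcal N=(3-\mu)\mathcal T_0+\frac4{|A|}\mathrm{id}+\mathcal K_0 .
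$$

Finally, $|A_1|\,\mathbb E\,\Lambda_V^\dagger\Lambda_V+\mathcal N=m\,\mathrm{id}+(1+\mu)\mathcal T$, which gives (12) with equality. Apply Theorem 5 and use $m\le|A_1|/|A_2|$. ∎

**Example.** The following construction is in the spirit of purity testing codes [BCG+02]. Let $A$ consist of $n=rb$ qubits, let $q=2^b$, and label the computational basis by $\mathbb F_q^r$. Take $A_1$ to be $\ell\le b$ qubits of block $0$.

First apply the basis permutation $x\mapsto y$ given, for uniform $a\in\mathbb F_q$, by

$$
y_i=x_i-a^ix_0\quad(1\le i<r),\qquad y_0=x_0+\sum_{i=1}^{r-1}a^iy_i .
$$

This map is linear and invertible, so it defines a Clifford unitary. It sends the Pauli operator with labels $(x,z)\in\mathbb F_q^r\times\mathbb F_q^r$ to one whose labels on block $0$ are

$$
x_0+\sum_{i=1}^{r-1}a^i(x_i-a^ix_0)\qquad\text{and}\qquad\sum_{i=0}^{r-1}a^iz_i .
$$

If $(x,z)\ne0$, at least one of these is a non-zero polynomial in $a$ of degree at most $2(r-1)$.

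Next apply to block $0$ a Clifford unitary implementing a uniform element of $\mathrm{SL}_2(\mathbb F_q)$ [CLLW16]. This makes any non-zero label on that block uniform among the non-zero labels. The probability in (24) is then at most $2(r-1)/q+4^{-\ell}$.

Thus, for $\mu\in(0,1)$, Theorem 10 applies whenever $b$ divides $n$ and $b\ge2\ell+\log(2n/\mu)$. The ensemble has at most $2^{4b}$ elements, whereas a 2-design on $A$ has at least $(4^n-1)^2$ [GAE07].

## V. Optimality

### 1. The three coefficients

Classical sources already show that the three terms of (3) can be nearly attained at the same time.

**Proposition 11.** *Let $M=|\mathcal Z|$ be even, let $\varepsilon,\mu\in[0,1)$, $w\in[0,1-\varepsilon]$ and $\eta>0$. There are a classical source and a $\mu$-almost universal family such that*

$$
\sqrt{M\,2^{-H_2^{\varepsilon,\mathbb M}(X|E)}}\le w+\eta,\qquad 
\Delta\ge\Big(1-\frac2M\Big)\Big(\varepsilon+\frac w2\Big)+(1-\varepsilon-w)\frac{\sqrt\mu}2 .
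$$

*Consequently, none of the coefficients $1,\frac12,\frac12$ in (3) can be replaced by a smaller constant independent of $|\mathcal Z|$.*

**Proof.** Divide $\mathcal X$ into three blocks of sizes $1$, $M+2$ and $N$, with probabilities $\varepsilon$, $w$ and $1-\varepsilon-w$. Let $E$ record the block, and let $X$ be uniform within it. Choose $f$ independently on the three blocks:

- On the first block, its value is uniform.
- On the second, choose a uniform perfect matching and map the $M/2+1$ pairs into $\mathcal Z$ by a uniform injection.
- On the third, choose the values independently from a distribution that equals $(1+\sqrt\mu)/M$ on half of $\mathcal Z$ and $(1-\sqrt\mu)/M$ on the rest.

The collision probability is $1/(M+1)$ within the second block, $(1+\mu)/M$ within the third, and $1/M$ between blocks. The family is therefore $\mu$-almost universal.

The errors conditioned on the first two blocks are $1-1/M$ and $1/2-1/M$. On the third block, the expected error is at least $\sqrt\mu/2$ by convexity. This proves the bound on $\Delta$.

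For the entropy, take $\sigma_E$ proportional to $\big(0,\ w/\sqrt{M+2},\ (1-\varepsilon-w)/\sqrt N\big)$. The first block contributes at most $\varepsilon$ to $\operatorname{Tr}W\rho$ in (4). Cauchy–Schwarz on the other two gives

$$
\sqrt{Q_2^\varepsilon(\rho\|\mathbb 1\otimes\sigma)}\le\frac w{\sqrt{M+2}}+\frac1{\sqrt N},
$$

so it suffices to take $N\ge M/\eta^2$.

For the last assertion, set two of $\varepsilon,\mu,w$ to zero in turn, and let $M\to\infty$ and $\eta\to0$. ∎

### 2. Comparison with a random function

A family is 4\*-universal if any $j$ distinct inputs, $2\le j\le4$, all collide with probability exactly $|\mathcal Z|^{1-j}$. Regula and Cheng prove that such a family has error at least $\frac13\Pi_{|\mathcal Z|}(\rho)$ on every CQ state [RC26, Eq. (6)]. This applies in particular to a uniformly random function, whose error we denote by $\Delta_{\rm rand}$.

**Corollary 12.** *For $0\le\mu<1$, every $\mu$-almost universal family satisfies, on every CQ state,*

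$$
\Delta(\rho)\le3\,\Delta_{\rm rand}(\rho)+\frac{\sqrt\mu}2 .
$$

**Proof.** Combine the cited converse with (14), noting that $\Pi_m$ is non-decreasing in $m$. ∎

## VI. Discussion

The measured smooth leftover hash lemma holds under the same collision assumptions as the classical lemma. Ordinary 2-universality costs nothing, and a relative excess $\mu<1$ in the collision probability costs at most $\sqrt\mu/2$, whatever the length of the input. For 2\*-universal families the bound is that of [RT26], so the improvement lies in the families covered and in the removal of the losses in (2).

The argument depends on smoothing optimally. The underlying estimate is false for arbitrary Hermitian operators, but the optimality conditions retain enough of the source's positivity to give Theorem 1. Since that theorem holds for every completely positive map, it may apply to other second-moment arguments that discard cross terms by positivity.

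One restriction remains in Definition 4: the correction $\mathcal N$ must be dominated by $4\mathcal T$. This is automatic for the families treated here, but it can fail when the second-moment bound is rescaled to allow for a seed that is far from uniform. We do not know whether a lossless bound holds in that setting.
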